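# LTL Verification of Bounded Hybrid Systems with Exact Polyhedral Guards Is PSPACE-complete up to Velocity Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstraction-based verification of continuous-time systems commonly assumes a minimum time between boundary crossings, or blurs guards and regions by a margin. Without such concessions, even reachability is undecidable for hybrid systems. We show that an arbitrarily small disturbance of the velocity can replace both. We consider hybrid systems on a bounded box with polynomial flows, polyhedral guards, invariants and atomic propositions, and resets that assign constants or copy variables. Given an LTL formula without the next operator and disturbance bounds $\delta<\delta+\varepsilon$, our algorithm certifies either that all non-Zeno trajectories under the first bound satisfy the formula, or that one under the second bound violates it. Guards and propositions are evaluated exactly, and no dwell time is assumed. The problem is PSPACE-complete. The proof trades any counterexample for an ultimately periodic one with exponentially many pieces. With quadratic guards, the same problem is undecidable.

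## 1 Introduction

Controlled physical systems often change their dynamics when the state crosses a boundary, and their specifications refer to the order of such crossings. *Linear Temporal Logic* (LTL) [16] is a standard language for these specifications. On finite models, it is verified with Büchi automata [24], and the problem is PSPACE-complete [22].

For hybrid systems, exact verification is impossible. Reachability is undecidable for piecewise-constant vector fields in dimension three [3] and for rectangular automata [11]. For the latter it stays undecidable over bounded time [8] and when nearby timings are identified [12]. Decidable classes with uncertain velocities have special structure, such as timed automata with drifting clocks [18, 9] and planar polygonal inclusions [4].

More general positive results relax the model. Fränzle [10], Asarin and Bouajjani [2], and Ratschan [19] let a perturbation act on the state or on the constraints that define the system. For perturbations of the state, PSPACE bounds are known [7, 6]. Liu [14] perturbs the velocity of a Lipschitz sampled-data system, and also shrinks the regions of atomic propositions. Each relaxation supplies a length below which geometry can be ignored. Abou El Wafa and Platzer [1] keep the exact semantics and obtain a complete calculus for open reachability properties, which do not include unbounded safety.

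Pruekprasert and Eberhart [17] verify LTL with exact regions by recording one of four patterns per proposition and time slice. They assume that, within some time $\tau$, no boundary is crossed twice and at most one proposition changes. Their method is sound but incomplete, and they leave the weakening of this assumption open. Their case study is a drone whose heading depends on the grid cell it occupies, and whose disturbances affect only speed and direction. This suggests a question: *is uncertainty in the velocity alone enough for a complete method, when switching is exact and arbitrarily fast?*

The difficulty is that a velocity error $\varepsilon$ moves the state by only $\varepsilon t$ in time $t$. Fast switching therefore leaves no smallest relevant length, and a system can store unbounded information in the magnitudes of its variables.

**Contribution.** We answer the question positively for bounded systems of any dimension with polynomial flows, polyhedral guards and regions, and resets that assign constants or copy variables. Specifications are interpreted over non-Zeno trajectories.

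- With an extra disturbance $\varepsilon$, every counterexample can be replaced by an ultimately periodic one with exponentially many pieces and a computable dwell time (Theorem 2).
- Verification up to $\varepsilon$ is PSPACE-complete (Theorem 3). The largest tolerated disturbance can be approximated in polynomial space (Corollary 1).
- Finite symbolic models that serve all specifications need not exist, and quadratic guards make the problem undecidable (Section 6).

We know of no earlier decision procedure for this class that perturbs only velocities, even for reachability. The closest proof strategy is the contraction of runs by Brihaye et al. [8], which is exact and applies to time-bounded rectangular automata with nonnegative rates. We use Hoffman's error bound [13], Thompson's metric [23], Carathéodory's theorem, and the subtree replacement argument for context-free grammars [5].

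**Outline.** Section 2 states the problem. Section 3 represents trajectories as chains of steps, and Section 4 shortens these chains. Section 5 gives the algorithm, and Section 6 shows its limits through examples. The longer proofs are in Appendix A.

**Notations.** We write $\|\cdot\|$ for the infinity norm, $r_+=\max(r,0)$, and $\max\emptyset=0$. Constants in $O(\cdot)$ and polynomials in $\mathrm{poly}(\cdot)$ are absolute. Signs take the three values $-,0,+$.

## 2 Hybrid Systems and LTL Specifications

### 2.1 Nondeterministic Hybrid Systems

Let $X=[-1,1]^n$. A *polyhedral set* is a subset of $X$ given by a Boolean combination of strict and non-strict rational affine inequalities. A *reset* is a map $\pi\colon X\to X$ each of whose components is a rational constant or a coordinate function.

A *hybrid system* $\Sigma$ has a finite set $Q$ of modes and a finite set of edges.

- Each mode $q$ has a polynomial vector field $f_q$ with rational coefficients, a nonempty bounded rational polytope $D_q\subseteq\mathbb R^n$ given by inequalities, a polyhedral invariant $I_q$, and a polyhedral set of initial valuations.
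- Each edge $(q,G,\pi,q')$ has a polyhedral guard $G$ and a reset $\pi$.

A *jump* from $(q,x)$ is a finite, possibly empty sequence of edges. Each edge must leave the current mode and have its guard satisfied by the current valuation, to which it then applies its reset. The reset of a jump is the composition of these resets.

### 2.2 Atomic Propositions and Trajectories

Let $\mathrm{AP}$ be a finite set of atomic propositions. The labeling $P\colon Q\times X\to2^{\mathrm{AP}}$ is given by one polyhedral set for each mode and proposition. The affine functions occurring in the invariants, initial sets, guards and labeling are the *defining functions*.

For $\delta\ge0$, a *$\delta$-trajectory* is a map $\sigma=(q,x)\colon\mathbb R_{\ge0}\to Q\times X$ for which there are times $0=t_0<t_1<\cdots$ tending to infinity such that, for all $k$:

1. On $[t_k,t_{k+1})$ the mode is a constant $q$, and $x$ is absolutely continuous, stays in $I_q$, and satisfies almost everywhere
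$$\dot x\in f_q(x)+D_q+[-\delta,\delta]^n .$$
2. Every defining function has constant sign along $x$ on $(t_k,t_{k+1})$.
3. A jump leads from the left limit $\sigma(t_k^-)$ to $\sigma(t_k)$, where $\sigma(0^-)$ stands for an initial state.

Trajectories are thus non-Zeno: they last forever and have finitely many events in bounded time. There is no lower bound on $t_{k+1}-t_k$. Boundaries may intersect, and a trajectory may touch them or move along them.

### 2.3 LTL with Signal Semantics

We use the continuous-time LTL of [17], with grammar
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\lor\varphi\mid\varphi\,\mathsf U\,\varphi .$$
It is interpreted on signals $\varsigma\colon\mathbb R_{\ge0}\to2^{\mathrm{AP}}$. Propositions and Boolean connectives are evaluated pointwise. The formula $\psi_1\,\mathsf U\,\psi_2$ holds at $t$ if $\psi_2$ holds at some $t'\ge t$ and $\psi_1$ holds throughout $[t,t')$. As usual, $\Box\varphi=\neg(\top\,\mathsf U\,\neg\varphi)$.

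We write $\Sigma_\delta\vDash\varphi$ if $P\circ\sigma$ satisfies $\varphi$ at time $0$ for every $\delta$-trajectory $\sigma$. This property is preserved when $\delta$ decreases.

### 2.4 System Verification up to Velocity Disturbances

**Problem 1.** Given $\Sigma$, $P$, $\varphi$, and rationals $\delta\ge0$ and $0<\varepsilon\le1$, output a true statement among "$\Sigma_\delta\vDash\varphi$" and "$\Sigma_{\delta+\varepsilon}\nvDash\varphi$".

At least one of the statements is always true. We write $s$ for the input size, with rationals in binary and exponents of polynomials in unary.

Suppose that $\varsigma$ is constant on each interval $(t_k,t_{k+1})$, where $t_0=0$ and $t_k\to\infty$. Its *word* has as $k$-th letter the pair formed by $\varsigma(t_k)$ and the value on $(t_k,t_{k+1})$. Appendix A.1 derives the following standard fact from [24].

**Proposition 1.** *There is a Büchi automaton $\mathcal B$ that accepts such a word iff $\varsigma$ violates $\varphi$ at time $0$. Its states have polynomial size, and its initial states, accepting states and transitions can be recognized in polynomial space.*

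## 3 System Abstraction by Chains

### 3.1 Frames and Chains

A *frame* in dimension $m$ consists of:

- a finite set $\Omega$ of labels;
- a finite monoid $\mathcal R$ of linear maps of $\mathbb R^m$, again called resets, with $\|\pi z\|\le\|z\|$;
- a finite set $\Lambda$ of linear forms that spans the dual space, with $|\ell(z)|\le\|z\|$ and $\ell\circ\pi\in\Lambda$ for all $\ell\in\Lambda$ and $\pi\in\mathcal R$.

A "form" always means an element of $\Lambda$. We fix $C\ge\max(10,|\Omega|,|\mathcal R|,|\Lambda|)$, so that $C\ge m$, with the following property.

**(H)** If a system of inequalities $\pm\ell(y)\le c$, with $\ell\in\Lambda$ and arbitrary right-hand sides, is solvable, and $z$ violates each inequality by at most $r$, then some solution lies within $Cr$ of $z$.

This is Hoffman's bound [13]. It holds once $C/m$ bounds the absolute values of the entries of the inverses of all nonsingular submatrices of the coefficient matrix of $\Lambda$ [21, Theorem 10.5].

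A *point* is a vector of $\mathbb R^m$ with a label, which it keeps when we move it. Two points lie in the same *cell* if they have the same label and give every form the same sign. We need two consequences of (H).

**(H1)** If $|\ell(z)|\le r$ for all $\ell\in A\subseteq\Lambda$, then $z$ is within $Cr$ of the common kernel of $A$. Hence $|\ell(z)|\le Cr$ for all forms in the span of $A$. If $A=\Lambda$, then $\|z\|\le Cr$.

**(H2)** Every cell has a point of norm at most $C$ at which each nonvanishing form has absolute value at least $1$. (Apply (H) at the origin.)

A *step* $(z,\pi,z')$ consists of two points and a reset such that the *displacement* $d=z'-\pi z$ is nonzero. Its length is $\|d\|$ and its direction is $d/\|d\|$. A *chain*
$$\gamma=z_0\,\pi_1\,z_1\cdots\pi_N\,z_N$$
is a sequence of consecutive steps, with displacements $d_k$ and *length* $|\gamma|=\sum_k\|d_k\|$. A *portion* is a subchain of consecutive steps. With $\Pi_k=\pi_k\cdots\pi_1$, we have $\|z_k-\Pi_kz_0\|\le|\gamma|$.

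A step is a *$\theta$-copy* of another if they have the same reset, corresponding endpoints lie in the same cells, and their directions differ by at most $\theta$. For $\theta<2$, the condition on directions follows from
$$\|d'-\lambda d\|\le\tfrac\theta2\,\lambda\|d\|\quad\text{for some }\lambda>0. \tag{1}$$

A *$\theta$-deformation* of $\gamma$ is a chain with the same number of steps whose $k$-th step is a $\theta$-copy of the $k$-th step of $\gamma$. A *$\theta$-variant* of $\gamma$ is a chain with the same first and last cells, each of whose steps is a $\theta$-copy of *some* step of $\gamma$. When these relations are composed, their parameters add.

### 3.2 Encoding Trajectories

Fix an instance of Problem 1. Let $V=2^{\mathrm{poly}(s)}$ be an integer that bounds the Lipschitz constants of the $f_q$ on $X$ and all numbers $\|f_q(x)+v\|+\delta+1$ with $x\in X$ and $v\in D_q$. Put
$$\mu=1/\lceil10V/\varepsilon\rceil,\qquad\delta_i=\delta+i\varepsilon/5,\qquad\theta_0=\varepsilon/(30V^2).$$
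Let $[x]$ be $x$ with its coordinates rounded down to multiples of $\mu$.

For $1\le i\le4$, an *$i$-segment* in mode $q$ is a triple $(x,t,x')$ with $x,x'\in X$ and *duration* $0<t\le\mu/V$ such that:

- **(S1)** no defining function is positive at one of $x,x'$ and negative at the other, and $x+r(x'-x)\in I_q$ for $0\le r<1$;
- **(S2)** $(x'-x)/t\in f_q([x])+D_q+[-\delta_i,\delta_i]^n$.

Its letter is the pair of values of $P$ at $(q,x)$ and at $(q,(x+x')/2)$.

We build a frame in dimension $m=n+2$ with coordinates $(h,t,x)$. Here $h$ is a homogenizing coordinate, and $t$ records the duration of the last segment.

- A label is a pair of a mode and a state of $\mathcal B$.
- A reset $\pi$ of $X$ induces the linear map $\hat\pi$ that fixes $h$, sets $t$ to $0$, and acts on $x$ as $\pi$ does, with each constant $c$ replaced by $ch$. The monoid $\mathcal R$ consists of the identity and all $\hat\pi$ whose constants occur in resets of $\Sigma$.
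- The forms are $h$, $t$, $t-\mu h/V$, all $x_i-j\mu h$ with $j\in\mathbb Z$ and $|j\mu|\le1$, the homogenized defining functions, and the compositions of all these with $\mathcal R$. We divide them by a common integer so that $|\ell(z)|\le\|z\|$.

There are $2^{\mathrm{poly}(s)}$ labels, resets and forms, each of polynomial size. By Cramer's rule, we may take $C=2^{\mathrm{poly}(s)}$.

A point with $h>0$ is *normalized* by dividing it by $h$. Steps and chains are *normal* if $h=1$ at all their points. A step with reset $\hat\pi$ is *$i$-legal* if its endpoints have normalizations $(1,t,x)$ and $(1,t',x')$, with modes $q$ and $q'$, such that:

- $x\in X$ and $0\le t\le\mu/V$;
- a jump with reset $\pi$ leads from $(q,x)$ to $(q',\pi x)$;
- $(\pi x,t',x')$ is an $i$-segment in mode $q'$, and its letter labels a transition between the two states of $\mathcal B$.

The duration of the step is $t'$. Since $\Lambda$ is closed under composition with resets, the cells of the endpoints and the reset determine $[\pi x]$ and every condition except (S2).

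A point is *initial* if it normalizes to $(1,0,x)$, where its mode and $x$ form an initial state of $\Sigma$, and its state of $\mathcal B$ is initial. It is *accepting* if its state of $\mathcal B$ is accepting. Both properties depend only on the cell. A *lasso* is a chain such that $z_0$ is initial, $z_N=z_a$ for some $a<N$, and one of $z_{a+1},\dots,z_N$ is accepting. The next lemma is proved in Appendix A.2.

**Lemma 1.**

1. *If $\Sigma_\delta\nvDash\varphi$, there is an infinite normal $1$-legal chain of infinite length that starts at an initial point and has infinitely many accepting points.*
2. *The segments of a $4$-legal lasso, with its cycle repeated forever, form a $(\delta+\varepsilon)$-trajectory that violates $\varphi$.*
3. *For $i\le3$, a $\theta_0$-copy of a normal $i$-legal step is $(i+1)$-legal.*

### 3.3 Correcting Relative Errors

We now work in an arbitrary frame. An error in position is harmless if it is small *relative to the value of each form*. The next lemma shows that small changes of direction keep an error harmless, and can also remove it gradually.

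**Lemma 2.** *Let $\gamma$ be a chain, let $\zeta,\kappa\ge0$, and suppose that $|\ell(u_0)|\le\zeta|\ell(z_0)|$ for all forms $\ell$. There are vectors $w_k$ with $\|w_k\|\le C\zeta(1+\kappa)\|d_k\|$ such that $u_k=\pi_ku_{k-1}+w_k$ satisfies*
$$|\ell(u_k)|\le\zeta\Big(|\ell(z_k)|-\kappa\sum_{i\le k}\|d_i\|\Big)_+\quad\text{for all forms }\ell. \tag{2}$$

*Proof.* Assume (2) at $k-1$ and apply it to $\ell\circ\pi_k$. Since $|\ell(\pi_kz_{k-1})|\le|\ell(z_k)|+\|d_k\|$, the vector $\pi_ku_{k-1}$ violates the inequalities (2) at $k$ by at most $\zeta(1+\kappa)\|d_k\|$. These inequalities have the solution $0$, so (H) gives $u_k$. ∎

For points in the same cell, let $\operatorname{dist}(z,z')$ be the maximum of $|\ln(\ell(z')/\ell(z))|$ over the nonvanishing forms. This is Thompson's metric [23]. A *$\zeta$-broken chain* is a sequence of steps in which the end of each step and the start of the next lie in the same cell and have $\operatorname{dist}\le\zeta$.

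**Lemma 3.** *Consider a $\zeta$-broken chain with $N$ steps, whose $k$-th step has displacement $d_k$ and ends at $z_k$. If $4CN\zeta\le1$, there is a chain with the same first point, resets and cells whose displacements $d'_k$ and points $y_k$ satisfy*
$$\|d'_k-d_k\|\le2CN\zeta\|d_k\|,\qquad|\ell(y_k-z_k)|\le2N\zeta|\ell(z_k)|\quad\text{for all forms }\ell .$$

*Proof.* We maintain the relative error bound $e^{k\zeta}-1\le2N\zeta<1$ after step $k$. Relative to the start of the next step, the error is at most $(e^{k\zeta}-1)e^\zeta+e^\zeta-1=e^{(k+1)\zeta}-1$. Lemma 2 with $\kappa=0$ carries this bound across that step. ∎

## 4 Shortening Chains

This section proves the main technical result.

**Theorem 1.** *In any frame, and for any $0<\theta\le1/4$, every finite chain has a $\theta$-variant with at most $(C/\theta)^{O(m^4)}$ steps.*

A chain can have many steps for three reasons. It can cover a large distance by tiny zigzags, it can descend through many orders of magnitude, or it can nearly repeat itself. We treat these in turn. Throughout, $0<\theta,\eta\le1/4$.

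### 4.1 Concentrating the Length on Few Steps

Let $\gamma$ have length $L>0$. The forms *active* at index $k$ are
$$A_k=\{\ell\in\Lambda:|\ell(\Pi_kz_0)|\le4L\}.$$
Note that $\ell\in A_k$ iff $\ell\circ\pi_k\in A_{k-1}$, and that $|\ell(z_k)|\le5L$ for $\ell\in A_k$. Consider any chain with points $y_k$ that has the same first point and resets as $\gamma$, and length at most $2L$. Then
$$|\ell(y_k)|\le6L\ \text{ for }\ell\in A_k,\qquad|\ell(y_k)|>2L\ \text{ for }\ell\notin A_k, \tag{3}$$
and in the second case $\ell(y_k)$ has the sign of $\ell(z_k)$.

The *rank* of $\gamma$ is $\max_k\dim\operatorname{span}A_k$. A chain without steps has rank $-1$. Our recursions terminate because short portions have smaller rank.

**Lemma 4.** *Let $\gamma'=y_a\,\pi_{a+1}\cdots\pi_b\,y_b$ use the resets of $\gamma$ between indices $a$ and $b$, and put $\rho=\max_{\ell\in A_b}|\ell(y_b)|$. Suppose that $\rho\le6L$, that $|\gamma'|\le\rho/(10C)$, and that $|\ell(y_k)|\ge L$ whenever $\ell\notin A_k$. Then $\gamma'$ has smaller rank than $\gamma$.*

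*Proof.* We may assume $a<b$, so $\rho>0$. A form active for $\gamma'$ at $y_k$ has absolute value at most $5|\gamma'|<L$ there, so it lies in $A_k$. Suppose that these forms span $\operatorname{span}A_k$ for some $k$. By (H1), all forms of $A_k$ have absolute value at most $5C|\gamma'|$ at $y_k$. Composing the forms of $A_b$ with $\pi_b\cdots\pi_{k+1}$ then gives $\rho\le(5C+1)|\gamma'|<\rho$, a contradiction. ∎

The key operation magnifies a zigzag by a slowly varying factor. The final point depends affinely on the factors. Carathéodory's theorem therefore lets us magnify a few places and shrink the rest, without moving the final point. The proof is in Appendix A.3.

**Lemma 5.** *A chain $\gamma$ of length $L>0$ has a $\theta$-deformation, with points $y_k$, that has the same endpoints and length within $\theta L$ of $L$. It consists of a possibly empty initial portion, the* stub, *followed by one or more nonempty* blocks. *Call a block without its first step a* tail, *and put $\rho(b)=\max_{\ell\in A_b}|\ell(y_b)|$. Then:*

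1. *A stub or tail ending at $y_b$ has length at most $\rho(b)/(16C)$. A block ending at $y_b$ has length at least $\rho(b)/(30C)$.*
2. *Apart from at most $B=(C\ln(1/\eta)/\theta)^{O(1)}$* marked *blocks, the blocks have total length at most $\eta L$.*
3. *$|\ell(y_k)|\ge(\eta/8)|\ell(z_k)|$ for all $k$ and all forms $\ell$.*

**Lemma 6.** *A chain of length $L$ has a $\theta$-deformation with the same endpoints and length within $\theta L$ of $L$, in which all but at most $M=(C\ln(1/\eta)/\theta)^{O(m)}$ steps have total length at most $\eta L$.*

*Proof.* Apply Lemma 5 with both parameters divided by $2(m+1)$. Recurse, with the same parameters, on the stub and on the tails of the marked blocks. By (3) and Lemma 4, these have smaller rank, so there are at most $m+1$ levels. The changes of direction and length therefore stay within the stated bounds.

At most $(B+1)^{m+1}$ steps are first steps of marked blocks. Every other step lies in an unmarked block of some level. The chains treated at one level have total length at most $2L$, so each level contributes unmarked length at most $\eta L/(m+1)$. ∎

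We need a similar property in every portion. A chain is *$(K,N)$-sparse* if each nonempty portion has at most $K$ steps whose length is at least $1/N$ times that of its longest step. Appendix A.4 obtains this by applying Lemma 6 along a balanced subdivision.

**Lemma 7.** *A chain with $N\ge3$ steps has a $(K,N)$-sparse $\theta$-deformation with $K=(C\ln N/\theta)^{O(m)}$.*

### 4.2 Bounding the Scales and the Number of Steps

In a sparse chain, the portions made of small steps are nested like the subtrees of a derivation tree. The longer steps on either side of such a portion can absorb small errors at its ends. Only finite information about the portion then matters, so a deep portion can be replaced by a magnified shallow one. The proof is in Appendix A.5.

**Lemma 8.** *Let $\gamma$ be nonempty and $(K,N)$-sparse, with $N\ge\max(3C,2K+2)$. Then $\gamma$ has a nonempty $2\theta$-variant of length at most $1$ at whose points all nonvanishing forms have absolute value at least $e^{-H}$, where $H=(CK/\theta)^{O(m)}\ln N$.*

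Once the range of magnitudes is bounded, the active forms take few values up to a small relative error. We can then erase approximate repetitions, as shown in Appendix A.6.

**Lemma 9.** *Let $\gamma$ be a nonempty chain of length at most $1$ at whose points all nonvanishing forms have absolute value at least $e^{-H}$, where $H\ge1$. Let $\eta\le\theta/(100C^2)$. There is a $3(m+1)\eta$-broken chain with the same first and last cells as $\gamma$ and at most*
$$\big(C(H+\ln(1/\eta))/\theta\big)^{O(m^2)}$$
*steps, each of which is a $2(m+1)\theta$-copy of a step of $\gamma$.*

The resulting bound still depends on the original number of steps, but only through its logarithm. Iteration removes this dependence.

*Proof of Theorem 1.* Let the chain have $N\ge N_0=(C/\theta)^{cm^4}$ steps, for a large absolute constant $c$. Put
$$\theta_N=\frac{\theta}{(2m+6)\log_2N},\qquad\eta=\frac1N .$$
Apply Lemmas 7, 8 and 9 in this order with parameter $\theta_N$. The number $K$ and the number $N'$ of steps of the resulting broken chain are both at most $(C\ln N/\theta)^{O(m^4)}$. Since $m\le C$, we can choose $c$ so that, for all $N\ge N_0$,
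$$N\ge\max(3C,2K+2),\quad\eta\le\frac{\theta_N}{100C^2},\quad N'\le\sqrt N,\quad12C(m+1)\eta N'\le\theta_N .$$
The first two inequalities justify the use of Lemmas 8 and 9. By the last one and (1), Lemma 3 turns the broken chain into a chain while changing directions by at most $\theta_N$.

The total change is $(1+2+2(m+1)+1)\theta_N=\theta/\log_2N$. We have thus found a $(\theta/\log_2N)$-variant with at most $\sqrt N$ steps. Repeat until fewer than $N_0$ steps remain. Each round at least halves $\log_2N$, so the parameters sum to at most $2\theta/\log_2N_0\le\theta$. ∎

## 5 System Verification

We return to the frame of Section 3.2. To close a cycle exactly, we first create steps long enough to absorb the mismatch between its ends.

**Theorem 2.** *If $\Sigma_\delta\nvDash\varphi$, there is a normal $3$-legal lasso with at most $2^{\mathrm{poly}(s)}$ steps, whose last step has duration at least $2^{-\mathrm{poly}(s)}$, and whose coordinates are rationals of bit size at most $2^{\mathrm{poly}(s)}$.*

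*In particular, $\varphi$ is violated by an ultimately periodic, piecewise linear $(\delta+\varepsilon)$-trajectory. Its prefix and period have at most $2^{\mathrm{poly}(s)}$ pieces, each lasting at least $2^{-2^{\mathrm{poly}(s)}}$.*

*Proof.* **Creating long steps.** Take the chain of Lemma 1(1). Its steps have length at most $\mu\le1/10$, so it can be cut into portions of length between $1/4$ and $1/2$. Apply Lemma 6 to each portion with $\theta=\theta_0$ and $\eta=1/4$. Each deformed portion contains a step of length at least $1/(8M)$, where $M=2^{\mathrm{poly}(s)}$.

The direction of this step has $t$-component at least $1/V-\theta_0\ge1/(2V)$. The portion has length less than $1$ and resets fix $h$, so $0<h<2$ along it. The step therefore has duration at least $\tau_0=1/(32MV)$. Call such steps *long*. After normalization, Lemma 1(3) gives an infinite normal $2$-legal chain $z_0\pi_1z_1\cdots$ with infinitely many long steps and infinitely many accepting points.

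**Closing a cycle.** Let $\nu=1/\lceil4/(\theta_0\tau_0)\rceil$. Refine the frame by adding the forms $(x_i-j\nu h)/2$ and $(t-j\nu h)/2$ for integers $j$ with $|j\nu|\le1$, and their compositions with $\mathcal R$. Its constant is still $2^{\mathrm{poly}(s)}$. There are finitely many refined cells. We can thus choose $a<c<b$ such that steps $a$ and $b$ are long, $z_a$ and $z_b$ lie in the same refined cell, and $z_c$ is accepting.

Apply Theorem 1, in the refined frame and with parameter $\theta_0$, to the portions from $z_0$ to $z_{a-1}$ and from $z_a$ to $z_{b-1}$. For the second portion, temporarily add to the labels a bit that equals $1$ exactly from index $c$ on. Its variant must raise the bit, so it contains an accepting point. Normalize both variants. They are $3$-legal and have at most $2^{\mathrm{poly}(s)}$ steps.

Let $y$ be the first point of the second variant. Join the end of the first variant to $y$ with reset $\pi_a$, and the end of the second to $y$ with reset $\pi_b$. The endpoints of these two steps lie in the same refined cells as those of steps $a$ and $b$, and hence within $\nu$ of them. The displacements change by at most $2\nu\le\theta_0\tau_0/2$. By (1), the new steps are $\theta_0$-copies. We obtain a normal $3$-legal lasso whose last step has duration at least $\tau_0/2$.

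**Bounding the numbers.** Fix the labels, resets and cells of this lasso. Membership in the cells, (S2), closure of the cycle, and the bound on the last duration are linear conditions on the coordinates. For (S2), we use an auxiliary vector constrained to lie in $tD_q$. This system of strict and non-strict inequalities is solvable and has size $2^{\mathrm{poly}(s)}$, so it has a rational solution of size $2^{\mathrm{poly}(s)}$ [21, Chapter 10]. Lemma 1(2) gives the last assertion. ∎

A positive dwell time is thus a *consequence* for suitable counterexamples, whereas [17] assumes one for all trajectories. Several propositions may still change at the same instant.

The coordinates in Theorem 2 are too long to store in polynomial space. Lemma 3 allows us to round them.

**Theorem 3.** *Problem 1 can be solved in polynomial space. It is PSPACE-hard, already for $n=1$, $\delta=0$ and $\varepsilon=1/2$.*

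*Proof.* **Numbers.** A *floating-point sum* is an expression $\sum_ia_i2^{e_i}$ with rationals $a_i$ and integers $e_i$ written in binary. Its sign can be computed in polynomial time. Clear denominators and sort the terms by exponent. If the gap between the two largest exponents exceeds the binary logarithm of the sum of the absolute values of the non-leading coefficients, a nonzero leading term decides the sign. Otherwise merge the two leading terms. Repeat, discarding zero terms.

**Algorithm.** Let $N_1$ and $\tau_1\le1$ be the bounds of Theorem 2 on the number of steps and on the last duration. Put $\zeta=\theta_0\tau_1/(16CN_1)$. Two points *match* if they lie in the same cell and the ratios of their nonvanishing forms lie in $[1/(1+\zeta),1+\zeta]$.

Guess $a<N\le N_1$. Then guess, one at a time, $N$ normal $3$-legal steps whose coordinates and auxiliary vectors are floating-point sums of polynomial size. Accept if:

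- the first step starts at an initial point, and one of the steps $a+1,\dots,N$ ends at an accepting point;
- the last step has duration at least $\tau_1$;
- the end of each step matches the start of the next, where step $a+1$ follows step $N$.

Only a constant number of points is stored. The forms can be enumerated in polynomial space, and jumps can be guessed edge by edge. By Savitch's theorem [20], acceptance is decidable in polynomial space. We output "$\Sigma_{\delta+\varepsilon}\nvDash\varphi$" if there is an accepting computation, and "$\Sigma_\delta\vDash\varphi$" otherwise.

**Acceptance implies $\Sigma_{\delta+\varepsilon}\nvDash\varphi$.** The guessed steps form a $\zeta$-broken chain, and their points have norm $1$. Lemma 3 gives a chain with points $y_k$. Both $y_a$ and $y_N$ lie in the cell of the guessed start of step $a+1$, and differ from that point by at most $3N\zeta$ on every form. By (H1), $\|y_N-y_a\|\le6CN\zeta$.

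Replace $y_N$ by $y_a$. The last displacement now differs from the guessed $d_N$ by at most
$$2CN\zeta\|d_N\|+6CN\zeta\le\tfrac{\theta_0}2\|d_N\| .$$
Every step is therefore a $\theta_0$-copy of a guessed step. We have a $4$-legal lasso, and Lemma 1(2) applies.

**$\Sigma_\delta\nvDash\varphi$ implies acceptance.** Take the lasso of Theorem 2. Each nonzero $|\ell(z_k)|$ lies between $2^{-2^{\mathrm{poly}(s)}}$ and $1$. Enclose $\ell(z_k)$ in a closed interval whose endpoints have its sign, are within a factor $1+\zeta$ of each other, and are floating-point sums of polynomial size. Use $[0,0]$ for vanishing forms, and use the same intervals at indices $a$ and $N$.

For each $k$, consider the normal steps with the labels and reset of step $k$ whose endpoints respect these intervals. Require (S2), and for $k=N$ also the duration bound. With their auxiliary vectors, these steps form a nonempty polytope in $O(n)$ variables. Its constraints have rational coefficients of polynomial size, and their right-hand sides are floating-point sums. By Cramer's rule, the coordinates of a vertex are floating-point sums of polynomial size. One vertex for each $k$ gives an accepting computation.

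**Hardness.** Model checking finite Kripke structures against LTL with until alone is PSPACE-hard [22]. Take one mode per state and one variable with $\dot x=1$, initially $0$. Give every transition the guard $x=1$ and the reset $x:=0$. For any disturbance of at most $1/2$, the signals are the paths of the structure, with each state held for a positive time. The signal semantics then agrees with the discrete semantics. ∎

Let $\delta^*=\sup\{\delta\in[0,1]:\Sigma_\delta\vDash\varphi\}$, with $\sup\emptyset=0$.

**Corollary 1.** *The margin $\delta^*$ can be approximated within $2^{-k}$ in space polynomial in $k$ and the size of $(\Sigma,P,\varphi)$. Hence one procedure decides the exact statement $\Sigma_\delta\vDash\varphi$ for all rational $\delta\in[0,1]$ other than $\delta^*$.*

*Proof.* Put $\varepsilon=2^{-k}$ and solve Problem 1 for $\delta=j\varepsilon$, $j=0,\dots,2^k$. If the first violation is reported at $j$, then $|\delta^*-j\varepsilon|\le\varepsilon$. If none is reported, then $\delta^*=1$. For $\delta\ne\delta^*$, increase $k$ until the two numbers are separated. ∎

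## 6 Illustrative Examples

### 6.1 Information Stored in Magnitudes

Take two variables $x,y$ with nominal rate $1$, and let $\varepsilon=1/100$. A *round* starts with $x>0$ and $y=0$, and ends with the reset $(x,y):=(y,0)$. An $\mathsf a$-round ends at the guard $x=3y$, and a $\mathsf b$-round ends at the guard $2x=3y$.

Let $r$ be the ratio of the average rates of $x$ and $y$ during a round. An $\mathsf a$-round multiplies $x$ by $1/(3-r)$, and a $\mathsf b$-round multiplies it by $2/(3-2r)$. Without disturbance, the factors are $1/2$ and $2$. Under disturbance $\varepsilon$, they are at most $2/3$ and $3$, and an $\mathsf a$-round lasts no longer than the initial value of $x$.

Start at $x=1/4$. Allow some $\mathsf a$-rounds, then some $\mathsf b$-rounds, and then, if the last reset leaves $x\ge1/4$, an immediate jump to a final mode in which time can diverge. The round sequences leading to this mode include all $\mathsf a^k\mathsf b^k$ without disturbance. Under disturbance $\varepsilon$, they include $\mathsf a^j\mathsf b^k$ only if $(2/3)^j3^k\ge1$.

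By the pumping lemma, no regular language lies between these two sets. Propositions can reveal the kind and parity of each round. Hence no finite symbolic model contains all undisturbed behaviors while containing only disturbed ones.

For a second system, keep only the $\mathsf a$-rounds. Add $k$ variables of nominal rate $0$ that count rounds in binary, using resets to $0$ and $1$ and tests against $1/2$. Enter the final mode on overflow. The rounds last less than one time unit in total, so the disturbance cannot corrupt the counter. Every violation of $\Box\neg\mathit{final}$ has $2^k$ rounds, and the last one lasts at most $(2/3)^{2^k-1}$. The system has size polynomial in $k$. Both the exponential number of pieces and the doubly exponentially small duration in Theorem 2 are therefore necessary.

### 6.2 Quadratic Guards

A quadratic guard can transfer a ratio of variables to a much smaller scale before the disturbance has affected it.

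**Proposition 2.** *If guards may use polynomials of degree two, no algorithm solves Problem 1. This holds for $\delta=0$, $\varepsilon=1/2$, and seven variables that all have nominal rate $1$.*

*Proof.* We simulate a deterministic two-counter machine started with zero counters [15]. The variables are $v_0,v_1,v_2,v'_0,v'_1,v'_2,w$. Initially $v_0=v_1=v_2=1/200$ and the others are $0$. A value $c_i$ of counter $i$ is represented by $v_i/v_0\approx4^{c_i}$.

Each control state is a mode, with unguarded loops that reset any primed variable to $0$. A machine transition that adds $e_i\in\{-1,0,1\}$ to counter $i$ becomes an edge with guard
$$v'_0>0,\qquad w\le v_i^2\ \text{ and }\ v_i\le\tfrac1{100}\quad(i=0,1,2),\qquad v'_iv_0=4^{e_i}v_iv'_0\quad(i=1,2).$$
For a zero test we add $v_i\le2v_0$, and for a nonzero test its negation. The edge copies each $v'_i$ to $v_i$ and resets the other four variables to $0$. The halting mode has a loop resetting all variables, so time can diverge there. Let $\varphi=\Box\neg\mathit{halt}$.

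Under disturbance $1/2$, all rates lie in $[1/2,3/2]$. Between two machine transitions, each variable therefore grows by at most three times the final value of $w$. The $v_i$ stay positive. Let $r_j\le1/100$ be the largest $v_i$ just before the $j$-th transition. Since $3w\le3v_i^2$, the value of $v_i$ at the start of that phase is at least $1-3r_j$ times its value at the end.

The primed variables are at most $3r_j^2$, so $r_{j+1}\le3r_j^2/0.97\le r_j/2$. Hence $\sum_j3r_j\le0.06$. It follows that $v_i/v_0$ always lies between $0.94\cdot4^{c_i}$ and $4^{c_i}/0.94$, and all tests are answered correctly. Thus $\Sigma_{1/2}\nvDash\varphi$ implies that the machine halts.

Conversely, without disturbance the next machine transition can always be simulated. Choose a sufficiently short duration, and time the resets of the primed variables so that they end with the required ratios. If the machine halts, then $\Sigma_0\nvDash\varphi$. Either answer to Problem 1 would therefore decide halting. ∎

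## 7 Conclusions

For bounded hybrid systems with polynomial flows, polyhedral guards and regions, and resets that assign constants or copy variables, a tolerance on velocities alone makes LTL verification over non-Zeno trajectories PSPACE-complete. No dwell time, separation of boundaries, or margin around guards is needed.

The algorithm is a complexity bound, and its exponents are too large for direct use. The proof also leaves open unbounded state spaces and curved guards in the absence of resets. Controller synthesis would need a further idea, since the shortening of a chain uses knowledge of its future.

## A Omitted Proofs

### A.1 Proof of Proposition 1

For each subformula $\psi$, we define discrete-time formulas $\psi^\bullet$ and $\psi^\circ$. At position $k$, they express that $\psi$ holds at $t_k$ and on $(t_k,t_{k+1})$, respectively. For atomic propositions they read the two components of the letter, and both translations commute with Boolean connectives. For $\chi=\psi_1\,\mathsf U\,\psi_2$, put
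$$\chi^\bullet=(\psi_1^\bullet\land\psi_1^\circ)\ \mathsf U\ \big(\psi_2^\bullet\lor(\psi_1^\bullet\land\psi_1^\circ\land\psi_2^\circ)\big),\qquad\chi^\circ=\psi_2^\circ\lor(\psi_1^\circ\land\bigcirc\chi^\bullet),$$
where $\bigcirc$ is the discrete next operator.

The first formula distinguishes whether the witness for $\psi_2$ is some $t_j$ or lies in an open interval. The second distinguishes whether it lies in the current interval or later. By induction, every subformula is constant on each open interval and the translations are correct. There are $O(|\varphi|)$ distinct subformulas in total, so the construction of [24] applied to $\neg\varphi^\bullet$ gives $\mathcal B$. ∎

### A.2 Proof of Lemma 1

A motion from $x$ with speed at most $V$ and duration at most $\mu/V$ stays within $2\mu$ of $[x]$. Along such a motion in $X$, the field $f_q$ differs from $f_q([x])$ by at most $2V\mu\le\varepsilon/5$.

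(1) Take a violating $\delta$-trajectory. Divide each $[t_k,t_{k+1})$ into at least two pieces of duration at most $\mu/V$. Replace each piece by the straight motion between its endpoints, using the left limit at its right end. By convexity, its average velocity satisfies (S2) with $i=1$.

Each defining function has a constant sign on $(t_k,t_{k+1})$. It has this sign at one endpoint of the piece, and this sign or zero at the other. Thus (S1) holds and the signal is unchanged. The segments, the jumps between them and an accepting run of $\mathcal B$ give the chain. Its length is infinite because each step is at least as long as its duration.

(2) By the initial observation, straight motion along a $4$-segment satisfies the inclusion with disturbance $\delta_4+\varepsilon/5=\delta+\varepsilon$. Condition (S1) gives the invariants and the constant signs. The cycle has positive duration, so time diverges. The labels form an accepting run of $\mathcal B$.

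(3) Only (S2) needs proof. The original displacement is a positive multiple of $(0,1,v)$, where $v$ is the velocity and $\|v\|\le V$. The displacement of the copy is therefore $\lambda(u_h,1+u_t,v+u_x)$, with $\lambda>0$ and $\|(u_h,u_t,u_x)\|\le\theta_0V$.

Let the copy lead, after its reset, from $h(1,0,x)$ to $h'(1,t',x')$. Then
$$h't'=\lambda(1+u_t),\qquad h'(x'-x)=\lambda(v+u_x-u_hx).$$
Since $\|x\|\le1$,
$$\Big\|\frac{x'-x}{t'}-v\Big\|=\frac{\|u_x-u_hx-u_tv\|}{1+u_t}\le6\theta_0V^2=\frac\varepsilon5 .$$
The grid point $[x]$ is the same for both steps, which proves the claim. ∎

### A.3 Proof of Lemma 5

**Blocks.** Put $\rho_k=\max_{\ell\in A_k}|\ell(z_k)|$, and cut $\gamma$ from the right. If the part not yet cut ends at $z_b$, the next block is the shortest portion ending at $z_b$ whose length exceeds $\rho_b/(20C)$. When there is none, the remaining part is the stub. A stub or tail ending at $z_b$ thus has length at most $\rho_b/(20C)$. Since $\rho_N\le5L$, there is at least one block. Number the blocks $1,\dots,g$ from the left, and let $L_i$ be their lengths.

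For each block separately, say from $z_a$ to $z_b$, apply Lemma 2 with $u_a=z_a$, $\zeta=1$ and $\kappa=20C$. We obtain vectors with
$$\|w_k\|\le21C^2\|d_k\|,\qquad|\ell(u_k)|\le|\ell(z_k)|\ \ (\ell\in\Lambda),\qquad\ell(u_b)=0\ \ (\ell\in A_b).$$

**Weights.** Let $\alpha=\theta/(42C^2)$. Positive weights $(\lambda_i)_{i\in\mathbb Z/g\mathbb Z}$ are *admissible* if
$$\lambda_0=1,\qquad|\lambda_{i-1}-\lambda_i|\le\alpha\lambda_i,\qquad\sum_i\lambda_iL_i=\sum_iL_i .$$
Given such weights, keep the stub and all resets, and replace each displacement in block $i$ by
$$d'_k=\lambda_id_k+(\lambda_{i-1}-\lambda_i)w_k .$$
Then (1) holds with $\lambda=\lambda_i$, and the total length changes by at most $\theta L/2$. Let $y_k$ be the new points. We claim that, in block $i$,
$$\ell(y_k)=\lambda_i\ell(z_k)+(\lambda_{i-1}-\lambda_i)\ell(u_k)\quad\text{for }\ell\in A_k. \tag{4}$$
At the start of the block, (4) reads $\ell(y_a)=\lambda_{i-1}\ell(z_a)$. It passes from $k-1$ to $k$ because $\ell\circ\pi_k\in A_{k-1}$. At the end it reads $\ell(y_b)=\lambda_i\ell(z_b)$. As $\lambda_0=1$, the claim follows by induction over the blocks.

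By (4), each active form is multiplied by a factor in $[\lambda_i(1-\alpha),\lambda_i(1+\alpha)]$, or stays zero. Inactive forms keep their signs by (3). We thus have a $\theta$-deformation.

At the end of block $i$ we have $\rho(b)=\lambda_i\rho_b$. The lengths of its steps are multiplied by factors in $[\frac78\lambda_i,\frac98\lambda_i]$. This proves (1) of the lemma for all admissible weights.

**Choice of weights.** Write $\langle i,j\rangle$ for the cyclic distance in $\mathbb Z/g\mathbb Z$. For coefficients $c_j\ge0$, not all zero, put
$$\lambda_i(c)=\sum_jc_j(1+\alpha)^{-\langle i,j\rangle}.$$
These weights are positive and satisfy the second admissibility condition. By symmetry, there is a constant vector $\bar c$, with entries at most $1$, for which all weights equal $1$.

Let $W=\lceil(2/\alpha)\ln(8/(\alpha\eta))\rceil$, and define
$$\Phi(c)=\sum_{\langle i,j\rangle>W}c_j(1+\alpha)^{-\langle i,j\rangle}L_i .$$
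Summing a geometric series gives $\Phi(\bar c)\le2L(1+\alpha)^{-W}/\alpha\le\eta L/4$.

Require that $\lambda_0(c)$, $\sum_i\lambda_i(c)L_i$, $\Phi(c)$ and the final point $y_N$ take the same values as for $\bar c$. These are $m+3$ linear equations in $c$, and they have a nonnegative solution. By Carathéodory's theorem, they have a nonnegative solution $c$ with at most $m+3$ nonzero entries. We use the weights
$$\lambda_i=(1-\eta/4)\lambda_i(c)+\eta/4 .$$
They are admissible and give $y_N=z_N$.

Mark block $i$ if $\langle i,j\rangle\le W$ for some $j$ with $c_j>0$. At most $B=(m+3)(2W+1)$ blocks are marked. Over the other blocks, $\sum\lambda_iL_i\le\Phi(c)+\eta L/4\le\eta L/2$. This proves (2) of the lemma.

Finally, active forms are multiplied by at least $(\eta/4)(1-\alpha)\ge\eta/8$. For an inactive form, put $r=|\ell(\Pi_kz_0)|>4L$. Then $|\ell(y_k)|/|\ell(z_k)|\ge(r-2L)/(r+L)\ge2/5$. This proves (3) of the lemma. ∎

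### A.4 Proof of Lemma 7

Let $J=\lfloor\log_2N\rfloor+1$. We process a tree of portions, starting with the whole chain. To process a portion, apply Lemma 6 with parameters $\theta/(2J)$ and $\eta=1/(8N^2)$. Freeze its at most $M$ exceptional steps and a middle step. The maximal nonempty portions that remain are its children.

There are at most $M+2$ children, each with at most half as many steps. The tree thus has at most $J$ levels. Processing preserves endpoints, so frozen steps never change again. The result is a $\theta$-deformation, and later processing multiplies the length of a child by at most $2$.

Consider a node whose length was $L$ just before it was processed. Its exceptional steps have total length at least $L/2$, so one of them has length at least $L/(2N)$. Its other steps end with total length at most $2\eta L=L/(4N^2)$. Hence at most $M$ steps of the node reach $1/N$ times the length of its longest step.

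Now take any portion of the final chain. On each level, at most two nodes meet it without being contained in it. The portion is therefore a union of at most $2J(M+2)$ nodes and $2J(M+1)$ frozen steps. We can take $K=2J(M+2)^2$. ∎

### A.5 Proof of Lemma 8

Multiplying all points by a positive number preserves cells and directions. We may thus assume that the longest step has length $1$.

**Excursions.** For $r\in\{1,N^{-1},N^{-2},\dots\}$, an *excursion of scale $r$* is a maximal nonempty portion all of whose steps have length at most $r$. The scale is part of the data. Its steps longer than $r/N$ are its *own steps*. By sparsity there are at most $K$ of them. They separate at most $K+1$ excursions of scale $r/N$, its children.

The excursions form a finite tree with root $\gamma$. Since $N\ge2K+2$, induction on the height shows that an excursion of scale $r$ has length at most $2Kr$.

**Types.** Let $\beta=1/\lceil12C/\theta\rceil$. Consider an excursion of scale $r$ from $u$ to $v$, with composite reset $\Pi$. Its *type* records:

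- the cells of $u$ and $v$, and the reset $\Pi$;
- the signs of $\ell(u)/r-j\beta$ for all forms $\ell$ and integers $j$ with $|j\beta|\le8K$;
- the coordinates of $(v-\Pi u)/r$, rounded down to multiples of $\beta$.

A family of $k$ affine functions on $\mathbb R^m$ has at most $(2k+1)^m$ sign patterns. Also, $\|v-\Pi u\|\le2Kr$. The number $S$ of types that occur is therefore at most $(CK/\theta)^{O(m)}$. Number these types in increasing order of the least height of an excursion that has them.

**Claim.** Every excursion $E$ of scale $r$ and of the $i$-th type has a *replacement*, meaning a nonempty chain such that:

- it has the same composite reset as $E$, and its endpoints lie in the same cells as those of $E$ and within $3C\beta r$ of them;
- each of its steps is a $\theta$-copy of a step of $\gamma$ and has length at least $rN^{-i}/2$;
- its length is at most $4Kr$.

We argue by induction on $i$. Let $E^*$, of scale $r^*$, have the least height among the excursions of the $i$-th type. Its children have earlier types, so they have replacements. Substitute these for the children, and move the endpoints of the adjacent own steps accordingly. Call the resulting chain $F$.

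The displacement of an own step changes by at most $6C\beta r^*/N\le(\theta/2)r^*/N$. By (1), the step becomes a $\theta$-copy, and its length changes by less than a factor $2$. Steps inside the replacements are not changed. Thus all steps of $F$ have length at least $r^*N^{-i}/2$, and
$$|F|\le2Kr^*+(K+1)\,4Kr^*/N\le4Kr^* .$$
The endpoints of $F$ are within $3C\beta r^*/N\le\beta r^*$ of those of $E^*$.

It remains to move $F$ to the position of $E$. Divide $E$ by $r$, and divide $E^*$ and $F$ by $r^*$. Let their first points be $u,u^*,u_F$, and their last points $v,v^*,v_F$. Put $A=\{\ell:|\ell(u)|\le8K\}$.

As the types agree, $|\ell(u)-\ell(u_F)|\le2\beta$ for $\ell\in A$. By (H), there is a point $u'$ that agrees with $u_F$ on $A$ and satisfies $\|u'-u\|\le2C\beta\le1$. Each form outside $A$ has the same sign at $u$, $u^*$, $u_F$ and $u'$, and its absolute value at all four exceeds $8K-1\ge4K$.

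Run the resets and displacements of $F$ from $u'$. Let $\Pi'$ be the composite of an initial part of these resets, and let $\ell$ be a form. If $\ell\circ\Pi'\in A$, then $\ell$ has the same value at the corresponding points of the two chains. Otherwise it has the same sign there, because the chains have length at most $4K$. The new chain is therefore a $0$-deformation of $F$.

Its last point is $v'=\Pi u'+(v_F-\Pi u_F)$, and
$$\|v'-v\|\le\|u'-u\|+\|(v_F-\Pi u_F)-(v^*-\Pi u^*)\|+\|(v^*-\Pi u^*)-(v-\Pi u)\| .$$
The right-hand side is at most $2C\beta+2\beta+\beta\le3C\beta$. Multiplying by $r$ proves the claim.

**Conclusion.** The replacement of the root is a $\theta$-variant of $\gamma$ of length at most $4K$, whose steps have length at least $r_0=N^{-S}/2$. To each point, add $\theta r_0/(4C)$ times the point of its cell given by (H2). Cells are preserved, and displacements change by at most $\theta r_0/2$.

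We obtain a $2\theta$-variant of length at most $8K$ in which all nonvanishing forms have absolute value at least $\theta r_0/(4C)$. Dividing by $8K$ proves the lemma with $H=S\ln N+\ln(64CK/\theta)$. ∎

### A.6 Proof of Lemma 9

We use a recursion on the rank, with at most $m+1$ levels. We will see that lengths stay at most $1$ and that each level multiplies nonzero values of forms by at least $\eta/16$. All nonzero absolute values that occur are thus at least $r_0=e^{-H}(\eta/16)^{m+1}$.

Consider a call on a chain of length $L>0$, with active sets $A_k$. Apply Lemma 5, and let $y_k$ be the resulting points. A *stretch* is a maximal sequence of consecutive unmarked blocks. There are at most $B+1$ stretches, each of length at most $\eta L$. We shorten each separately.

**Classes.** Put $\zeta=\theta/(62C^2)$, so that $3\eta/2\le\zeta$. Let the stretch start at $y_c$, and write $\Pi_{c,a}=\pi_a\cdots\pi_{c+1}$. The *class* of a block starting at $y_a$ records:

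- the cell of $y_a$ and the reset $\Pi_{c,a}$;
- the integers $\lfloor(2/\zeta)\ln|\ell(y_a)|\rfloor$ for the nonvanishing $\ell\in A_a$.

The reset $\Pi_{c,a}$ determines $\Pi_a$, and hence $A_a$. The nonzero absolute values of active forms lie in $[r_0,6]$. Counting sign patterns as in Appendix A.5 shows that there are at most
$$T=\big(C(H+\ln(1/\eta))/\theta\big)^{O(m)}$$
classes.

**Shortening a stretch.** We build a new chain from $y_c$. When the original stretch has been treated up to $y_a$, we maintain three properties:

- the new chain has composite reset $\Pi_{c,a}$;
- its length is at most twice the length treated so far;
- its last point $y$ lies in the cell of $y_a$ and agrees with $y_a$ on $A_a$.

Choose the *last* block of the stretch that has the same class as the block starting at $y_a$. Let it lead from $y_{a'}$ to $y_b$. For $\ell\in A_a=A_{a'}$, equality of classes gives
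$$|\ell(y-y_{a'})|\le\zeta|\ell(y_{a'})| . \tag{5}$$
The points $y$ and $y_{a'}$ lie within $2\eta L$ and $\eta L$, respectively, of $\Pi_{c,a}y_c$. Hence $\|y-y_{a'}\|\le3\eta L$. By (3), inactive forms have absolute value greater than $2L$ at $y_{a'}$, so they satisfy (5) as well.

Apply Lemma 2 to the chosen block, with initial error $y-y_{a'}$ and $\kappa=30C$. Adding the resulting vectors $u_k$ to its points gives a chain from $y$, which we append. Its displacements change by relative amounts of at most $31C^2\zeta=\theta/2$. Its forms change by relative amounts of at most $\zeta<1/2$. It is therefore a $\theta$-deformation of the block. By Lemma 5(1) and inequality (2), its last point agrees with $y_b$ on $A_b$. The three properties now hold at $b$.

The chosen blocks have distinct classes, so at most $T$ are kept. At the end of the stretch, the new and old last points agree on active forms and differ by at most $3\eta L$ in norm. By (3), they have $\operatorname{dist}\le3\eta$. We leave a break there.

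**Recursion.** We have kept the stub, the marked blocks, and at most $(B+1)T$ modified blocks. Lemma 4 applies to the stub and to the tails of the marked blocks, as before.

It also applies to the tail of a modified block ending at index $b$. The largest absolute value of an active form at its end is still $\rho(b)\le6L$. Its length is at most $\frac98\rho(b)/(16C)\le\rho(b)/(10C)$. Its inactive forms have absolute value at least $2L(1-\zeta)\ge L$.

The stub and all these tails thus have smaller rank and length at most $L$. By Lemma 5(3) and $\zeta<1/2$, their nonzero values of forms have been multiplied by at least $\eta/16$, as announced. We keep the first step of each kept block, and recurse on the stub and the tails.

Put $Y=B+(B+1)T+1$. By induction on $j$, a nonempty chain of rank at most $j$ is replaced by a nonempty broken chain with the same first point such that:

- it has at most $Y^{j+1}-1$ steps;
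- each step is a $2(j+1)\theta$-copy of an original step;
- each break, and the discrepancy between its last point and the original one, has $\operatorname{dist}\le3(j+1)\eta$.

Taking $j=m$ proves the lemma. ∎
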